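# Sparsest Causal Structures Faithful to Low-Order Conditional Independencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional independencies of order at most $k$ among $n$ variables can be explained by DAGs of very different density. The LOCI algorithm of Wienöbst and Liśkiewicz finds the densest explanations. We determine how close an efficient algorithm can come to the sparsest. For every fixed $k$, the output of LOCI can be pruned to within a factor $(1+o(1))\ln n$ of the minimum number of edges, while a factor $(1-\varepsilon)\ln n$ is NP-hard. When $k$ grows, the best possible factor is $k^{1/3}$ up to powers of $\log n$, unless NP has randomized quasi-polynomial algorithms.

## 1 Introduction

Causal DAGs are commonly learned from conditional independence (CI) tests, which become unreliable for large conditioning sets. Wienöbst and Liśkiewicz (2020) therefore asked what can be learned from the set $\mathcal I$ of all independencies $(a\perp b\mid Z)$ with $|Z|\le k$. A DAG is *$k$-faithful* to $\mathcal I$ if its d-separations of order at most $k$ are exactly those in $\mathcal I$. Their algorithm LOCI computes a CPDAG whose consistent extensions are the edge maximal $k$-faithful DAGs.

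These DAGs can be much denser than necessary. In their experiments with $k=1$, 100 nodes and expected degree 5, the output has about 1,119 edges and the true DAG about 249. For $\mathcal I=\emptyset$ the output is the complete graph, although fewer than $(k+1)n$ edges suffice.

We study how far this can be improved. Given a set $\mathcal I$ that has a $k$-faithful DAG, the task is to find one with the minimum number $\mathrm{opt}(\mathcal I)$ of edges. Such a DAG explains the same independencies and is at most as dense as the true one. The problem is specific to bounded order, since at full order all faithful DAGs share one skeleton.

**Previous Work.** For $k=0$, Textor, Idelberger, and Liśkiewicz (2015) found the sparsest faithful DAGs when the marginal independence graph is trivially perfect. They remarked that the general case seems to have no simple characterization. Kocaoglu (2023) characterized when two DAGs agree up to order $k$ and refined the output of LOCI, without minimizing edges. The hardness result of Chickering, Heckerman, and Meek (2004) concerns a different task, finding a small DAG to which a distribution is Markov. We know of no earlier approximation guarantee or hardness result for our problem, even for $k=0$.

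We adapt several ideas from network design: reducing Label Cover to vertex connectivity (Kortsarz, Krauthgamer, and Lee 2004), gadgets with two matched layers (Lando and Nutov 2009), and halving the number of minimal deficient sets (Fakcharoenphol and Laekhanukit 2012). A balance between greedy choice and random rounding also gives the exponent $1/3$ for Min-Rep, there in terms of the instance size (Charikar, Hajiaghayi, and Karloff 2011).

**Our Results.** An algorithm has *ratio* $\rho$ if it returns a $k$-faithful DAG with at most $\rho\cdot\mathrm{opt}(\mathcal I)$ edges, in expectation if it is randomized. Like LOCI, it may take time $n^{O(k+1)}$. For all $\varepsilon,c>0$ we prove the following.

| Order | Achievable ratio | Hard ratio |
|---|---|---|
| every fixed $k\ge0$ | $(1+o(1))\ln n$ (Theorem 1) | $(1-\varepsilon)\ln n$ (Theorem 3) |
| unbounded $k\ge1$ | $O(k^{1/3}\log^5n)$ (Theorem 2) | $k^{1/3-\varepsilon}\log^cn$ (Theorem 4) |

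**Structure of the paper.** Section 2 fixes notation. Section 3 splits the problem into one problem per node. Section 4 gives the upper bounds, Section 5 the lower bounds, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

The ancestors $\mathrm{An}(X)$ and descendants $\mathrm{De}(X)$ of a set $X$ include $X$. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. The *family* of a node $v$ is $\{v\}\cup\mathrm{pa}(v)$.

A *way* is a path that may repeat nodes. It is *open* given $Z$ if its non-colliders lie outside $Z$ and its colliders lie in $\mathrm{An}(Z)$. Two nodes outside $Z$ are d-connected iff an open way joins them. By inserting detours, we may assume that its colliders lie in $Z$.

Let $B+P$ be the DAG $B$ with a new sink whose parent set is $P$. A set $Z\not\ni u$ *screens* $u$ from $P$ if it d-separates $u$ from this sink. Equivalently, $u\notin P$ and $(u\perp p\mid Z)$ for all $p\in P\setminus Z$. Let $r_u(P)$ be the least size of such a set, with $r_u(P)=\infty$ for $u\in P$. It is monotone in $P$.

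A *$P$-cut* on an ancestral set $A\supseteq P$ is a map $\alpha:A\to\{-1,0,1\}$ such that $\alpha\le0$ on $P$ and no family of a node of $A$ takes both values $1$ and $-1$. Its *order* $|\alpha|$ is its number of zeros. Minimum d-separators consist of ancestors of the separated nodes (Acid and de Campos 1996), so the moralization criterion (Lauritzen 1996) gives

$$r_u(P)=\min\{|\alpha| : \alpha\text{ is a }P\text{-cut on }\mathrm{An}(P\cup\{u\}),\ \alpha(u)=1\}.\tag{1}$$

One maximum flow computes this number.

If $\alpha$ is a $P$-cut and $\beta$ a $P'$-cut on the same set, then $\min(\alpha,\beta)$ is a $(P\cup P')$-cut, $\max(\alpha,\beta)$ is a $(P\cap P')$-cut, and

$$|\min(\alpha,\beta)|+|\max(\alpha,\beta)|=|\alpha|+|\beta|.\tag{2}$$

Finally, if $u$ has more than $k$ parents, then

$$r_u(P)\ge\min\Big(k+1,\ \min_{w\in\mathrm{pa}(u)}r_w(P)\Big).\tag{3}$$

Indeed, a smaller set misses some parent $w$, and $u\leftarrow w$ extends an open way from $w$ to the sink.

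From Wienöbst and Liśkiewicz (2020, Corollary 3 of the extended version) we use that the edge maximal $k$-faithful DAGs form one Markov equivalence class, whose CPDAG LOCI computes.

## 3 Sparse Models Faithful to CI Statements

We first describe the $k$-faithful subgraphs of a $k$-faithful DAG $M$. All values $r_u$ in this section are computed in $M$.

**Definition 1.** The *candidates* of a node $b$ are the nodes of $C_b=\mathrm{pa}_M(b)$. Its *terminals* are the nodes of
$$T_b=\{u\in\mathrm{An}(C_b): r_u(C_b)>k\}.$$
A set $P\subseteq C_b$ is *feasible* if $r_u(P)>k$ for all $u\in T_b$. The least size of a feasible set is $d_b$.

Note that $C_b\subseteq T_b$. The next two propositions are proved in Appendix A.

**Proposition 1.** *A subgraph $D$ of $M$ on the same nodes is $k$-faithful iff $\mathrm{pa}_D(b)$ is feasible for every $b$.*

For example, let $\mathcal I=\emptyset$ and let $M$ be complete. Then $r_u(P)=|P|$ for $u\notin P$, so the $i$-th node needs only $\min(i-1,k+1)$ parents.

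Different $k$-faithful DAGs may lie in different edge maximal ones. For our purpose the choice does not matter.

**Proposition 2.** *Let $M$ be edge maximal. For every $k$-faithful DAG $D$, some $k$-faithful subgraph of $M$ has the same multiset of in-degrees as $D$.*

**Corollary 1.** *If $M$ is edge maximal, then $\mathrm{opt}(\mathcal I)=\sum_bd_b$. Moreover, the sorted sequence $(d_b)$ is entrywise at most the sorted in-degree sequence of every $k$-faithful DAG.*

Our algorithms approximate each $d_b$ separately.

## 4 Determining the Parent Sets

The function $r_u$ is not submodular. In $u\to z\leftarrow w$, its values on $\{w\}$, $\{z\}$ and $\{w,z\}$ are $0$, $1$ and $2$. It does have the weaker property known for greedoids as local submodularity (Korte, Lovász, and Schrader 1991).

**Lemma 1.** *In any DAG, if $r_u(P\cup O)>r_u(P)$, then $r_u(P\cup\{o\})>r_u(P)$ for some $o\in O$.*

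*Proof.* Put $j=r_u(P)$ and $A=\mathrm{An}(P\cup\{u\})$. By (2), the cuts attaining the minimum in (1) have a pointwise least member $\alpha$.

Suppose that for each $o\in O$ a cut $\alpha_o$ shows $r_u(P\cup\{o\})=j$. Its restriction to $A$ already has $j$ zeros. Hence $\alpha_o\ge\alpha$ on $A$, and $\alpha_o$ has no zero outside $A$.

An ancestor $z\notin A$ of $o$ has a directed path to $o$ outside $A$. Thus $\alpha_o(z)=-1$, and $\alpha\le\alpha_o\le0$ on the parents of $z$ in $A$. Also $\alpha(o)\le0$ if $o\in A$. So $\alpha$, extended by $-1$, shows $r_u(P\cup O)\le j$, a contradiction. ∎

For an integer $\lambda\ge2$, define
$$\Phi_b(P)=\sum_{u\in T_b:\ r_u(P)\le k}\lambda^{k-r_u(P)}.$$

> **Algorithm 1.**
> 1. Run LOCI and take any consistent extension $M$ of its output.
> 2. For each node $b$, start with $P=\emptyset$. While $\Phi_b(P)>0$, add a candidate $p$ minimizing $\Phi_b(P\cup\{p\})$. Make $P$ the parent set of $b$.

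**Lemma 2.** *Suppose the loop starts from a set $P$ with $r_u(P)\ge k+1-\delta$ for all terminals, where $\delta\ge1$. Then it adds at most*
$$d_b\Big(1+\tfrac{\lambda}{\lambda-1}\big(\ln n+(\delta-1)\ln\lambda\big)\Big)$$
*candidates.*

*Proof.* Nothing is added if $d_b=0$. Otherwise let $O$ be feasible of size $d_b$. By Lemma 1, each term of $\Phi_b(P)$ vanishes or shrinks by a factor of at least $\lambda$ when a suitable member of $O$ is added. By averaging, each step multiplies $\Phi_b$ by at most $1-(1-1/\lambda)/d_b$. Initially $\Phi_b\le n\lambda^{\delta-1}$, and before the last step $\Phi_b\ge1$. ∎

Taking $\delta=k+1$ and $\lambda=2+\lceil\ln n/(k+1)\rceil$, and applying Proposition 1 and Corollary 1, we obtain:

**Theorem 1.** *Algorithm 1 has ratio $O(k+\log n)$. For $k=o(\log n)$ its ratio is $(1+o(1))\ln n$. After LOCI, its running time is bounded by a polynomial in $n$ that does not depend on $k$.*

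For large $k$ one can do much better.

**Theorem 2.** *For $k\ge1$, a randomized algorithm with running time $n^{O(k)}$ has ratio $O(k^{1/3}\log^5n)$.*

The proof is in Appendix B. Up to logarithms, Lemma 2 removes a deficit of $\delta$ at cost $\delta d_b$. We show that random sampling shrinks the deficit by a constant factor at cost $\sqrt{k/\delta}\,d_b$. The two costs meet at $\delta=k^{1/3}$.

## 5 Determining the Limits of Approximation

In a DAG $B$ on a nonempty set $W$, call $P\subseteq W$ *spanning* if $r_u(P)>k$ for all $u\in W$. Let $\sigma(B)$ be the least size of a spanning set.

Form $D$ from $B$ by adding, for $i=1,\dots,R$, a source $s_i$ and a sink $b_i$ with parents $W\cup\{s_i\}$. Let $\mathcal I$ be the set of d-separations of $D$ of order at most $k$.

**Lemma 3.** *We have $\mathrm{opt}(\mathcal I)\le|E(B)|+R(\sigma(B)+1)$. In every $k$-faithful DAG, each set $\mathrm{pa}(b_i)\cap W$ is spanning in $B$.*

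*Proof.* If $P$ is spanning, then $P\cup\{s_i\}$ is feasible for $b_i$ in $D$. Proposition 1 gives the first claim.

Now let $D'$ be $k$-faithful. Marginally, $b_i$ depends on $s_i$ and on the nodes of $W$, and $s_i$ is independent of every node but $b_i$. A child of $b_i$ would inherit its dependencies, so $b_i$ is a sink of $D'$. Its parents therefore lie in $W\cup\{s_i\}$.

Suppose $Z\subseteq W$ with $|Z|\le k$ screens $u$ from $\mathrm{pa}_{D'}(b_i)\cap W$ in $B$. Since $(u\perp s_i\mid Z)\in\mathcal I$, it follows that $(u\perp b_i\mid Z)$ holds in $D'$. This contradicts the edge $u\to b_i$ of $D$. ∎

### Fixed Order

**Theorem 3.** *For every fixed $k\ge0$ and $\varepsilon>0$, achieving ratio $(1-\varepsilon)\ln n$ is NP-hard.*

*Proof.* For every $\varepsilon'>0$, approximating Set Cover within $(1-\varepsilon')\ln N$ on instances of size $N$ is NP-hard (Dinur and Steurer 2014, Corollary 1.5). Take an instance with optimum $\tau$. The sources of $B$ are its elements and a set $Q$ of $k+1$ further nodes. Each set $S$ of the instance becomes a node with parents $S\cup Q$.

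A cover together with $Q$ is spanning. Each element shares a family with $Q$, so (1) applies to it, and (3) handles the set nodes. Conversely, every element is an ancestor of each spanning set $P$, so $P$ yields a cover of size at most $|P|$.

Take $R=N$. Then $n\le3N+k+1$ and $\mathrm{opt}(\mathcal I)\le N(\tau+2k+3)$. In an approximate solution, the node $b_i$ with the fewest parents yields a cover of size at most
$$(1-\varepsilon)\ln(3N+k+1)\,(\tau+2k+3).$$
This is at most $(1-\varepsilon/2)\tau\ln N$ once $\tau$ exceeds a constant. Smaller optima are found by exhaustive search. ∎

### Growing Order

**Theorem 4.** *Let $\varepsilon,c>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$, no algorithm with running time $n^{O(k)}$ has ratio $O(k^{1/3-\varepsilon}\log^cn)$ for all $k\ge1$.*

We need a set system whose small unions overlap little. For a set $I$ of indices, write $S_I=\bigcup_{\gamma\in I}S_\gamma$.

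**Lemma 4.** *Let $\Gamma$ be a nonempty finite set, $t\ge2$, $\delta=4t\lceil\log_2(|\Gamma|+1)\rceil$ and $\ell=16t^2\delta$. There are sets $S_\gamma\subseteq[\ell]$ of size $\delta$, for $\gamma\in\Gamma$, such that $|S_I\cap S_J|<\delta/2$ for all disjoint $I,J\subseteq\Gamma$ of size at most $t$.*

*Proof.* Split $[\ell]$ into $\delta$ equal parts, and let each $S_\gamma$ pick an independent uniform point in each part. Given $S_J$, each of the at most $t\delta$ picks for $I$ lands in $S_J$ independently with probability at most $1/(16t)$. So at least $\delta/2$ of them do so with probability at most $(e/8)^{\delta/2}<2^{-\delta/2}$. There are at most $(|\Gamma|+1)^{2t}\le2^{\delta/2}$ pairs $(I,J)$. ∎

*Proof of Theorem 4.* A Label Cover instance is a bipartite graph $(X,Y,E)$ with maps $\pi_e:\Sigma\to\Gamma$. A labeling of $X$ by $\Sigma$ and of $Y$ by $\Gamma$ satisfies $e=(x,y)$ if $\pi_e$ sends the label of $x$ to that of $y$.

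We use the PCP theorem with parallel repetition (Arora et al. 1998; Raz 1998; see Feige 1998). For any $t\ge2$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\log t)}$ into a biregular instance with $|\Sigma|,|\Gamma|\le t^{O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies a fraction less than $1/(2t^2)$.

Take the sets of Lemma 4 and put
$$k=\ell+\delta-1=O(t^3\log t).$$
Replace each left vertex by $(2k+2)|Y|$ copies, each right vertex by $(2k+2)|X|$ copies, and each edge by all edges between the copies. The optimal fraction does not change, as one sees by choosing a random copy of each vertex. The graph is now regular, with $\nu\ge2k+2$ vertices and $|E|\ge t\nu$.

The DAG $B$ has the following nodes.

| Nodes | Parents |
|---|---|
| a set $Q$ of size $k+1$, and $w_1,\dots,w_\ell$ | none |
| $v_{e,i}$ for $e\in E$, $i\in[\ell]$ | $w_i$ |
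| $z_{e,\gamma}$ for $e\in E$, $\gamma\in\Gamma$ | $v_{e,1},\dots,v_{e,\ell}$, and $w_i$ for $i\in S_\gamma$ |
| $(x,\xi)\in X\times\Sigma$ | $Q$, and $z_{e,\pi_e(\xi)}$ for $e\ni x$ |
| $(y,\gamma)\in Y\times\Gamma$ | $Q$, and $v_{e,i}$ for $e\ni y$, $i\in S_\gamma$ |

*Satisfiable case.* Let $P$ consist of all sources and the $\nu$ nodes of a satisfying labeling, so $|P|\le2\nu$. Fix $e=(x,y)$ and let $\gamma$ be the label of $y$. Then $z_{e,\gamma}\in\mathrm{An}(P)$.

Suppose a $P$-cut of order at most $k$ has value $1$ on some $v_{e,i}$. It is then nonnegative on the family of $z_{e,\gamma}$. We count its zeros.

- For $i\notin S_\gamma$, one of $v_{e,i}$ and $w_i$ is a zero.
- For $i\in S_\gamma$, the node $w_i$ is a zero. So is $v_{e,i}$, since otherwise the family of $(y,\gamma)$ would force all of $Q$ to be zero.

This gives $\ell+\delta>k$ zeros, a contradiction. Hence $r_{v_{e,i}}(P)>k$ for all $e$ and $i$. All remaining nodes outside $P$ have more than $k$ parents, so $P$ is spanning by (3). Thus $\sigma(B)\le2\nu$.

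*Unsatisfiable case.* Suppose $P$ is spanning and $|P|\le t\nu/8$. At most $\nu/8$ vertices have more than $t$ labels in $P$, and they touch at most $|E|/4$ edges. At most $|E|/8$ edges $e$ have a node $v_{e,i}$ or $z_{e,\gamma}$ in $P$. For any other edge $e=(x,y)$, put
$$I=\{\pi_e(\xi):(x,\xi)\in P\},\qquad J=\{\gamma:(y,\gamma)\in P\}.$$

The set $K=\{v_{e,i}:i\notin S_J\}$ is nonempty and disjoint from $P$. In $\mathrm{An}(P\cup K)$, only the following other nodes can share a family with a node of $K$:

- $v_{e,i}$ for $i\in S_J$;
- $w_i$ for $i\notin S_J$ or $i\in S_I$;
- $z_{e,\gamma}$ for $\gamma\in I$.

Give these the value $0$, give $K$ the value $1$, and give all other nodes $-1$. This is a $P$-cut of order at most $\ell+|S_I\cap S_J|+t$. If $I\cap J=\emptyset$, the order is at most $k$, which is impossible for spanning $P$.

So $I\cap J\ne\emptyset$ for at least half the edges. Giving each vertex a random one of its labels in $P$ satisfies an expected fraction of at least $1/(2t^2)$, a contradiction. Hence $\sigma(B)>t\nu/8$.

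*The gap.* Apply Lemma 3 with $R=|E(B)|$. Then $\mathrm{opt}(\mathcal I)\le3\nu R$ in the first case and $\mathrm{opt}(\mathcal I)>t\nu R/8$ in the second, a gap of $t/24$.

We may assume $\varepsilon<1/3$. Take $t=\lceil(\log N)^{1+c/\varepsilon}\rceil$. Then $\log n=O(\log N\log\log N)$, and so $k^{1/3-\varepsilon}\log^cn=o(t)$. Finding the sets $S_\gamma$ by exhaustive search, listing $\mathcal I$, and running the assumed algorithm all take time $2^{\mathrm{polylog}\,N}$. By Markov's inequality, this decides 3SAT with bounded error. ∎

## 6 Discussion

The output of LOCI can have $\Omega(n/(k+1))$ times as many edges as faithfulness requires. For fixed $k$, greedy pruning reduces this factor to $(1+o(1))\ln n$ without further CI tests, and the leading constant is optimal unless P = NP. For growing $k$ the optimal exponent is $1/3$. The logarithmic factors in that regime remain open.

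All results assume exact CI information. A sparsest DAG need not be the true one, and unlike the output of LOCI it may omit true edges. It is the most economical DAG that low-order tests cannot distinguish from the truth.

# Appendix

## A Proofs of Propositions 1 and 2

The *table* of a DAG is its set of d-separations of order at most $k$. The *profile* of a set $P$ is the set of pairs $(u,Z)$ with $|Z|\le k$ such that $Z$ screens $u$ from $P$. It is determined by $P$ and the table.

**Lemma 5.** *The table of $B+P$ determines, and is determined by, the table of $B$ and the profile of $P$.*

*Proof.* Let $b$ be the new sink. Statements without $b$ form the table of $B$, and statements $(u\perp b\mid Z)$ form the profile. For the remaining ones,
$$(u\not\perp v\mid Z,b)\iff(u\not\perp v\mid Z)\ \text{ or }\ \big[(u\not\perp b\mid Z)\text{ and }(v\not\perp b\mid Z)\big].$$
For "$\Rightarrow$", take an open way with colliders in $Z\cup\{b\}$ and split it at its first and last visit to $b$, if any. For "$\Leftarrow$", keep the open way from $u$ to $v$, or join the two open ways at $b$. ∎

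Fix a topological order of $M$ and a node $b$. Let $B$ be the subgraph of $M$ on the predecessors of $b$, and write $C=C_b$ and $T=T_b$.

**Lemma 6.** *Let $P$ be feasible and $z\in\mathrm{An}(C)\setminus\mathrm{An}(P)$. Then $z$ has more than $k$ parents, and its family consists of terminals.*

*Proof.* We first show that each parent $w$ of a terminal $v\notin\mathrm{An}(P)$ is a terminal. Suppose $Y$ screens $w$ from $C$, with $|Y|\le k$.

By feasibility, some path $\pi$ from $v$ to $b$ in $B+P$ is open given $Y'=Y\setminus\mathrm{De}(v)$. Its nodes are ancestors of $\{v,b\}\cup Y'$, so it meets $\mathrm{De}(v)$ only in $v$. Thus $\pi$ starts with an edge into $v$, and $Y$ does not block it at any inner node.

If $v\in\mathrm{An}(Y)$, then $w\to v$ followed by $\pi$ is open given $Y$. Otherwise, a directed path from $w$ through $v$ to $C$ avoids $Y$. Both cases contradict the choice of $Y$.

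Now $z$ has a directed path to $C\subseteq T$ that avoids $\mathrm{An}(P)$. Going backwards along it shows that $z$ and its parents are terminals. Finally, $\mathrm{pa}(z)$ screens $z$ from $P$, so $|\mathrm{pa}(z)|>k$. ∎

*Proof of Proposition 1.* By Lemma 5 and induction along the order, $D$ is $k$-faithful iff, for every $b$, the sets $P=\mathrm{pa}_D(b)$ and $C$ have the same profile in $B$. Equal profiles clearly imply feasibility.

Conversely, let $P$ be feasible. Since $P\subseteq C$, the profiles can differ only if some $Z$ with $|Z|\le k$ screens a node $u$ from $P$ but not from $C$. Take an open way from $u$ to $b$ in $B+C$, and let $v_0\to\dots\to v_m\to b$ be its maximal directed final segment.

The set $Z$ screens $v_0$ from $P$, since an open way from $v_0$ to $b$ in $B+P$ could replace this segment. So $v_0\notin T$, whereas $v_m\in T$. Choose $i$ with $v_{i-1}\notin T$ and $v_i\in T$. By Lemma 6, $v_i\in\mathrm{An}(P)$.

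If $v_i\notin\mathrm{An}(Z)$, a directed path from $v_0$ through $v_i$ to $P$ avoids $Z$. Otherwise, extend $v_0\to\dots\to v_i$ by an open way from $v_i$ to $b$ in $B+P$, which exists by feasibility. In both cases $Z$ fails to screen $v_0$ from $P$, a contradiction. ∎

*Proof of Proposition 2.* The DAG $D$ lies in an edge maximal DAG $M_0$, which is Markov equivalent to $M$. By Chickering (1995), one can pass from $M_0$ to $M$ within the equivalence class by reversing *covered* edges, that is, edges $a\to b$ with $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$. It suffices to treat one reversal, leading from $M_0$ to $M_1$.

The set $A=\mathrm{An}_{M_0}(b)$ is ancestral in $D$, $M_0$ and $M_1$. Swapping the names $a$ and $b$ maps $M_0[A]$ onto $M_1[A]$. Apply this swap to $D[A]$ and keep the parent sets of all other nodes. The result $D'\subseteq M_1$ has the same multiset of in-degrees as $D$.

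The DAGs $D'[A]$, $M_1[A]$, $M_0[A]$ and $D[A]$ all have the same table. Adding the other nodes one at a time, Lemma 5 shows that $D'$ and $D$ have the same table. ∎

## B Proof of Theorem 2

Take $M$ from LOCI, fix a node $b$, and work in $M[\mathrm{An}(C)]$. Let $O$ be a feasible set of size $d=d_b$. We may assume $d\ge1$ and $k<n$. By Corollary 1, it suffices to find a feasible set of expected size $O(dk^{1/3}\log^5n)$.

Call a node *optional* if it has more than $k$ parents and its family consists of terminals. Its family is then called a *block*.

We grow a set $P\subseteq C$, starting from $\emptyset$. The nodes of $\mathrm{An}(P)$ and their blocks are *active*. A *cut for $P$* is a $P$-cut on $\mathrm{An}(P)$. It is *violating* if it has order at most $k$ and value $1$ on some terminal.

In a cut of order at most $k$, each active block is either *inner* (all values $\ge0$) or *outer* (all values $\le0$), but not both. Such a cut is violating if it has an inner block.

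### The Algorithm

**Step 1.** By Lemma 6, $\mathrm{An}(O)$ contains all non-optional nodes. Greedy set cover therefore makes them all active with $O(d\log n)$ candidates. From then on, two facts hold.

**(A)** *A violating cut for $P'\supseteq P$ restricts to a violating cut for $P$.* Indeed, an inactive node of value $1$ is optional, so it has a terminal parent of value $1$. Repeating this reaches an active terminal.

**(B)** *If the level $\min_{u\in T}r_u(P)$ is at most $k$, it equals the least order of a violating cut.* By (3), the minimum is attained at an active terminal, to which (1) applies.

**Step 2.** For $p\in C$, let $U_p$ consist of the active nodes among $p$ and the parents of its inactive ancestors. For an active terminal $u$ and $S\subseteq C$, consider the cuts for $P$ that equal $1$ at $u$ and are nonpositive on $\bigcup_{p\in S}U_p$. Let $f_u(S)$ be their least order, truncated at $k+1$.

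The function $f_u$ is monotone, and it is submodular by (2). Also $f_u(O)=k+1$, since a cut of smaller order, extended by $-1$, would be violating for $P\cup O$.

The greedy algorithm reaches the maximum $m$ of a nonnegative, integral, monotone submodular function with at most $1+\ln m$ times the optimal number of elements (Wolsey 1982). Applied to $\sum_uf_u$, it finds a set $S$ of size $O(d\log n)$ with $f_u(S)=k+1$ for all $u$. Add $S$ to $P$.

**(C)** *From now on, every violating cut has an inner block.* Otherwise, its restriction from (A) would show $f_u(S)\le k$ for some $u$.

**Step 3.** For a block $F$, let $r_F$ denote $r_u$ for an auxiliary node $u$ with parent set $F$. Thus $r_F(X)$ is the least order of an $X$-cut on $\mathrm{An}(X\cup F)$ that is nonnegative on $F$. A *witness* for $F$ is a set $X\subseteq C$ with $|X|\le k+1$ and $r_F(X)>k$. By (3) we have $r_F(O)>k$, so $O$ contains a witness by Lemma 1.

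Solve the following linear program of size $n^{O(k)}$. Minimize $\sum_{p\in C}x_p$ over $x\ge0$ and probability distributions $y_F$ on the witnesses of each block $F$, subject to
$$\sum_{X\ni p}y_F(X)\le x_p\qquad\text{for all }F\text{ and }p.$$
Its value is at most $d$.

A *sample of intensity $\theta$* contains each $p$ independently with probability $1-e^{-\theta x_p}$. Its expected size is at most $\theta d$, and intensities add under independent unions. Add to $P$ a sample of intensity $c_0k^{1/3}\log^5n$, where $c_0$ is a large constant.

**Step 4.** Complete $P$ by the loop of Algorithm 1 with $\lambda=2$.

The result is always feasible. It remains to show that Step 3 leaves little for Step 4 to do.

### Classes of Cuts

Fix an integer $\delta$ with $2\le\delta\le k+1$. Let $P$ contain the set from Step 2 and have level at least $j=k+1-\delta$. Put $h=j+\delta/4<k$, and call a violating cut *small* if its order is at most $h$.

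A *transversal* is a set $\mathcal B$ of active blocks that contains an inner block of every small cut. By (A), it remains one when $P$ grows. Fix a transversal. The *trace* of a cut is its set of inner blocks in $\mathcal B$.

For cuts $\alpha,\beta$ for $P$, put $\alpha\ominus\beta=\min(\alpha,-\beta)$. This is again a cut for $P$. Since $\beta\ominus\alpha=-\max(\alpha,-\beta)$, we have

$$|\alpha\ominus\beta|+|\beta\ominus\alpha|=|\alpha|+|\beta|,\qquad(\alpha\ominus\beta)-(\beta\ominus\alpha)=\alpha-\beta.\tag{4}$$

If $\alpha$, $\beta$ and $\alpha\ominus\beta$ have order at most $h$, the trace of $\alpha\ominus\beta$ is the trace of $\alpha$ minus that of $\beta$.

A *class* consists of all small cuts with a given one-element trace $\{F\}$ and a given sum of values over the active terminals. There are $O(n^2)$ classes. A set $S\subseteq C$ *kills* a class if no small cut for $P\cup S$ restricts to a member of it.

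Fix a nonempty class $\mathcal K$ with trace $\{F\}$, and a member $\alpha_0$. Call an active terminal $v$ *unstable* if $\alpha(v)=-\alpha_0(v)\ne0$ for some $\alpha\in\mathcal K$, and *stable* otherwise.

**Lemma 7.** *For $\alpha,\beta\in\mathcal K$, at most $h$ terminals $v$ satisfy $\alpha(v)\ge0\ge\beta(v)$. At most $4h$ terminals are unstable.*

*Proof.* By (4), one of $\alpha\ominus\beta$ and $\beta\ominus\alpha$ has order at most $h$. Call it $\gamma$. Its trace is empty, so it has no terminal of value $1$. Hence $\sum_v(\gamma(v)+1)\le h$, summing over the active terminals. By (4), this sum is the same for both cuts. The first claim follows.

Let $U$ be the set of unstable terminals with $\alpha_0(v)=-1$, and choose $\alpha_v\in\mathcal K$ with $\alpha_v(v)=1$. For $v,w\in U$ we have $\alpha_v(w)\ge0$ or $\alpha_w(v)\ge0$. Otherwise, both $\alpha_v\ominus\alpha_w$ and $\alpha_w\ominus\alpha_v$ would have a terminal of value $1$.

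So at least $|U|^2/2$ ordered pairs satisfy $\alpha_v(w)\ge0$. By the first claim for $\alpha_v$ and $\alpha_0$, at most $h|U|$ do. Thus $|U|\le2h$. The case $\alpha_0(v)=1$ is symmetric. ∎

Next we show that the class determines the side of every inactive block. For an inactive node $z$, an *extension to $z$* is a $P$-cut on $\mathrm{An}(P\cup\{z\})$ of order at most $h$ that restricts to a member of $\mathcal K$. Call $z$ *positive* if its block is inner in some extension.

**Lemma 8.** *The block of a positive node is inner in every extension to that node.*

*Proof.* Let $z$ be a counterexample with no counterexample among its proper ancestors. Let its block be inner in $\alpha$ and outer in $\beta$. Every parent $v$ of $z$ is a terminal with $\alpha(v)\ge0\ge\beta(v)$.

If $v$ is inactive, its own block is on the same side in both cuts, so $v$ is a zero of $\alpha$ or $\beta$. Each of the two cuts has at least $j$ active zeros by (B), and hence at most $\delta/4$ inactive ones. Therefore $z$ has at least $k+1-\delta/2>h$ active parents. This contradicts Lemma 7. ∎

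Killing $\mathcal K$ now becomes a flow problem. Let $H$ be the undirected graph in which the family of every active node is a clique and the inactive nodes are isolated. For $S\subseteq C$, define two sets of vertices.

- The *entries* are the nodes of $F$, the stable terminals with $\alpha_0=1$, and the nodes in the blocks of the positive inactive ancestors of $S$.
- The *exits* are the nodes of $P\cup S$, the stable terminals with $\alpha_0=-1$, and the nodes in the blocks of the other inactive ancestors of $S$.

Let $g(S)$ be the maximum number of vertex-disjoint paths in $H$ from entries to exits. One-vertex paths are allowed.

**Lemma 9.** *If $g(S)>h$, then $S$ kills $\mathcal K$. If $X$ is a witness for $F$, then $g(X)>k$.*

*Proof.* Suppose a small cut for $P\cup S$ restricts to a member of $\mathcal K$. By stability and Lemma 8, it is nonnegative on entries and nonpositive on exits. Each of the paths then contains a zero, so $g(S)\le h$.

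Now suppose $g(X)\le k$. By Menger's theorem, a set $Z$ of at most $k$ vertices meets all entry–exit paths. Assign $0$ to $Z$, $1$ to the vertices reachable from an entry in $H-Z$, and $-1$ to the rest. The block of each inactive ancestor of $X$ lies entirely among the entries or entirely among the exits. So we obtain a cut for $P\cup X$ that is nonnegative on $F$. Thus $r_F(X)\le k$, and $X$ is not a witness. ∎

### The Effect of Sampling

**Lemma 10.** *If $g(S)\le h$, then adding a fresh sample of intensity $O(\sqrt{k/\delta})$ to $S$ increases $g$ by $\Omega(\delta/\log^3n)$ with probability $\Omega(1/\log n)$.*

*Proof.* Take $g(S)$ disjoint entry–exit paths that contain no entry or exit except at their ends. Let $Y$ consist of these ends, the zeros of $\alpha_0$, and the unstable terminals. By Lemma 7, $|Y|\le7k$.

Form the usual unit-capacity network. It has an arc $v^-\to v^+$ for each vertex, and arcs $u^+\to v^-$ and $v^+\to u^-$ for each edge. It also has arcs $s\to v^-$ for entries and $v^+\to t$ for exits. Consider the residual network of our paths. Adding a candidate only *supplies* new arcs out of $s$ or into $t$.

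By Lemma 9, adding a witness $X$ for $F$ creates a set $\Pi(X)$ of $\lceil3\delta/4\rceil\le\delta$ arc-disjoint augmenting paths. They share no node except $s$ and $t$, since each $v^-$ has residual out-degree one and each $v^+$ has residual in-degree one.

Call such a path *single* if one member of $X$ supplies all its new arcs, and *double* otherwise. Fix a supplier for each single path, and suppliers of the first and the last arc of each double path.

*We may assume that every double path visits a copy of a vertex of $Y$.* A path through an inactive vertex $v$ is $s,v^-,v^+,t$, and $v$ is an ancestor of both suppliers. If $v$ is positive, both make it an entry. Otherwise both make it an exit. So this path is single.

Now take a double path that avoids $Y$. Then $\alpha_0$ is constant along it, say $-1$. Its first vertex $v$ lies in a block, so it is a stable terminal and already an exit. Since $v\notin Y$, it carries no flow. We shorten the path to the single path $s,v^-,v^+,t$. If $\alpha_0=1$ on the path, we argue symmetrically at the last vertex.

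Give each path of $\Pi(X)$ the weight $y_F(X)$, treating paths of different witnesses as distinct. The total weight lies between $3\delta/4$ and $\delta$. Each node other than $s$ and $t$ carries weight at most $1$.

For $p\in X$, let $N_{p,X}$ and $N'_{p,X}$ be independent Poisson variables of mean $\theta y_F(X)$. By the constraints of the linear program, we can couple a sample of intensity $2\theta$ with them so that it contains $p$ whenever one of the variables of $p$ is positive.

*Case 1: the single paths have weight $\mu\ge\delta/4$.* Put $\theta=1$. Take $N_{p,X}$ copies of each single path of $\Pi(X)$ with supplier $p$, and call the copies *pieces*. Their number $W$ has mean $\mu$ and variance at most $\delta\mu$. So $\mathbb EW^2\le2\delta\mu$.

*Case 2: the double paths have weight at least $\delta/2$.* Repeatedly choose a node $v\ne s,t$ carrying the largest weight $w_v$ of remaining double paths. Call it the *pivot* of these paths, and remove them.

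While weight $\delta/4$ remains, we have $w_v\ge\delta/(56k)$, because $Y$ has at most $14k$ copies. Hence there is $\omega\in[\delta/(56k),1]$ such that the pivots with $\omega\le w_v<2\omega$ have total weight $\mu=\Omega(\delta/\log n)$. Keep only these pivots and their paths. By the greedy choice, every node other than $s$ and $t$ carries kept weight less than $2\omega$. Put $\theta=\omega^{-1/2}=O(\sqrt{k/\delta})$.

Consider a kept path of $\Pi(X)$ with suppliers $p$ and $p'$. As pieces, take $N_{p,X}$ copies of its part up to the pivot and $N'_{p',X}$ copies of its part from the pivot on. Let $A_v$ and $A'_v$ count the two kinds of pieces with pivot $v$. Joining them in all possible ways gives
$$W=\sum_vA_vA'_v$$
walks from $s$ to $t$. The vectors $A$ and $A'$ are independent, so $\mathbb EW=\theta^2\sum_vw_v^2\in[\mu,2\mu]$.

Let $w_{vv'}$ be the probability under $y_F$ that both $v$ and $v'$ are pivots of kept paths of $\Pi(X)$. Then $w_{vv'}<2\omega$ and $\sum_{v,v'}w_{vv'}\le\delta\mu$. Moreover,
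$$\mathbb E[A_vA_{v'}]\le\theta^2w_vw_{v'}+\theta w_{vv'},$$
and the same bound holds for $A'$. Consequently,
$$\mathbb EW^2\le2(\mathbb EW)^2+2\theta^2\sum_{v,v'}w_{vv'}^2\le8\mu^2+4\delta\mu\le12\delta\mu.$$

*Both cases.* By the Paley–Zygmund inequality, $W\ge\mu/2$ with probability at least $\mu/(48\delta)=\Omega(1/\log n)$.

The number of pieces of one kind through a node other than $s$ and $t$ is Poisson with mean at most $2$. So for a suitable $L=O(\log n)$, the probability that some such node lies on more than $L$ pieces is at most half the bound above.

If no node does, each lies on at most $L^2$ of the $W$ walks. Shorten the walks to paths and send flow $1/L^2$ along each. This respects the residual capacities. Hence, with probability $\Omega(1/\log n)$, the value of $g$ increases by at least $\mu/(2L^2)=\Omega(\delta/\log^3n)$. ∎

*Proof of Theorem 2.* Apply Lemma 10 repeatedly. After $O(\log^3n)$ successes we have $g>h$, because $g(\emptyset)\ge j$. Indeed, a smaller separator would give a violating cut of order less than $j$, as in the proof of Lemma 9.

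By a Chernoff bound, $O(\log^4n)$ trials suffice with probability $1-n^{-6}$. Hence one sample of intensity $O(\sqrt{k/\delta}\,\log^4n)$ kills all classes with probability $1-O(n^{-4})$. After adding it to $P$, every small cut has a trace of size at least two.

The inclusion-minimal traces of small cuts are pairwise disjoint. To see this, let $\alpha$ and $\beta$ have distinct minimal traces $\tau$ and $\tau'$. By (4), we may assume $|\alpha\ominus\beta|\le h$. This cut has the nonempty trace $\tau\setminus\tau'$, so it is small. Minimality gives $\tau\cap\tau'=\emptyset$.

Choosing one block from each minimal trace therefore gives a transversal of at most half the size. By (C), we can start with all active blocks. After $O(\log n)$ rounds the transversal is empty, and no small cut remains.

Thus intensity $O(\sqrt{k/\delta}\,\log^5n)$ raises the level from at least $k+1-\delta$ to more than $k+1-3\delta/4$. Start with $\delta=k+1$ and repeat while $\delta>k^{1/3}$. The intensities grow geometrically and sum to $O(k^{1/3}\log^5n)$. So all these samples can be regarded as independent parts of the sample in Step 3.

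With probability $1-O(1/n)$, the level after Step 3 is at least $k+1-k^{1/3}$. By Lemma 2, Step 4 then adds $O(d(k^{1/3}+\log n))$ candidates. In the remaining case it adds at most $n$. The expected size of the final feasible set is therefore $O(dk^{1/3}\log^5n)$. ∎
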